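# Global Optimization for Free-Order Robust Controller Synthesis: Polynomial Time at Fixed Accuracy, Gain Bound and Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the orders of the controller and multiplier are fixed, robust controller synthesis becomes a Biaffine Matrix Inequality (BMI) problem, whose dimension grows with the order of the plant. This paper presents a deterministic algorithm which optimizes over controllers of all orders at once. It minimizes, to an additive tolerance, a worst case pointwise cost of $d$ stable transfer functions subject to a prescribed $\mathcal H^\infty$ bound. The cost need not be convex or smooth. Only a modulus of continuity and an evaluation subroutine are required. For input length $N$ and resolution $\delta$, the algorithm takes $\exp(Cd^6\delta^{-10})N^C$ steps, where $C$ is an absolute constant. Hence complex $\mu$-synthesis with bounded data and bounded Youla parameter can be solved to within $\epsilon$ of its global optimum in polynomial time when $\epsilon$, the bound and the number of channels are fixed. The degree of the polynomial does not depend on these quantities. A similar result holds for maximizing a coprime factor stability margin with real or mixed uncertainty, several plants and decentralized control. The constants are very large, and no practical efficiency is claimed.

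**Key words:** Global optimization, $\mu$-synthesis, bilinear matrix inequalities, dynamic programming, Carleson measures

## 1. Introduction

This paper is concerned with the global solution of robust synthesis problems in which the controller order is free. Goh, Safonov and Papavassilopoulos [8] identified $\mu/K_m$-synthesis as the central application of the BMI, and gave a branch and bound algorithm which finds an $\epsilon$-global optimum of a BMI over a box. Two difficulties remain. The orders must be chosen beforehand, so the lower bounds say nothing about controllers of higher order. Also, the worst case iteration count is exponential in the number of variables, which grows with the plant order. It is shown here that both difficulties can be removed at fixed accuracy, gain bound and number of channels.

The open unit disc and the unit circle are denoted by $\mathbf D$ and $\mathbf T$. A rational function is *stable* if it has no poles in $\overline{\mathbf D}$. Continuous time is covered by the substitution $s=(1-z)/(1+z)$. A function is *real* if $f(\bar z)=\overline{f(z)}$. For vectors, $|v|$ is the largest modulus of an entry, and for matrices $\|\cdot\|$ is the spectral norm. A complex number is *rational* if its real and imaginary parts are. The letters $C,c$ denote positive absolute constants, which may change from line to line.

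Let $T$ be a vector of stable real rational functions with rational coefficients and $|T|\le1$ on $\overline{\mathbf D}$. Let $N\ge2$ be the length of its coefficient lists in binary. Let $\mathcal S_d$ be the set of real analytic $f:\mathbf D\to\mathbf C^d$ with $|f|\le1$. Given a real-valued cost $\Gamma(z,v)$, defined for $|z|\le1$ and $|v|\le2$, the *Free-Order Synthesis Problem* is

$$J^*:=\inf_{f\in\mathcal S_d}J(f),\qquad J(f):=\sup_{z\in\mathbf D}\Gamma(z,f(z)).\tag{1}$$

**ASSUMPTION 1.** *Numbers $\epsilon>0$ and $\delta\in\{1/2,1/3,\dots\}$ are given such that*

$$|T(z)-T(z')|\le\delta/N,\quad |v-v'|\le\delta\quad\Longrightarrow\quad|\Gamma(z,v)-\Gamma(z',v')|\le\epsilon .$$

*At rational arguments, a subroutine returns a value $\hat\Gamma$ within $\epsilon$ of $\Gamma$.*

Problem (1) is infinite dimensional and nonconvex, but three of its features may be used.

- A nearly optimal $f$ can be described by polynomially many local polynomials.
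- Local polynomials which nearly agree are close to one stable function. The agreement may be crude near $\mathbf T$.
- A bounded analytic function varies little along most radii. For fixed $d$ and $\delta$, the frequency axis can therefore be cut at places where the two sides need to share only $o(\log N)$ bits about $f$.

The main result, Theorem 7, is an algorithm which returns a rational $F\in\mathcal S_d$ of degree at most $(N/\delta)^C$, and a lower bound on $J^*$ within $4\epsilon$ of $J(F)$, in $\exp(Cd^6\delta^{-10})N^C$ steps. It subdivides the frequency axis instead of the space of controller coefficients. Poles may lie exponentially close to $\mathbf T$. Section 6.2 discusses earlier work, and Section 7 derives the consequences for robust control.

## 2. Robust Control Motivation

Two problems will be reduced to (1). The first is *complex $\mu$-synthesis*. By the Youla parametrization [18], the internally stable closed loops are the $m\times m$ matrices $M=T_1+T_2QT_3$, with $T_i$ given and $Q$ stable. Let $\mu$ be the structured singular value for a complex block structure [14]. The problem is

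$$\inf_Q\ \max_{z\in\mathbf T}\ \mu\big(T_1(z)+T_2(z)Q(z)T_3(z)\big).\tag{2}$$

It is assumed that $\|T_i\|_\infty\le R$ for a given integer $R\ge1$, and $Q$ ranges over the stable real matrices whose $d$ entries are bounded by $R$ on $\mathbf T$. For $n_b$ full square blocks one may replace $\mu$ by

$$\bar\mu(M):=\inf\{\|DMD^{-1}\|:D=\operatorname{diag}(d_1I,\dots,d_{n_b}I),\ d_i>0\}.$$

This is the cost which the $D$–$K$ iteration attempts to minimize, with frequency dependent scalings.

The second problem is *margin maximization*. Finitely many plants, with inputs $(w,u)$ and outputs $(e,y)$ each of dimension at most $m$, are given by stable real left coprime factors:

$$X_i\begin{bmatrix}e\\y\end{bmatrix}=Y_i\begin{bmatrix}w\\u\end{bmatrix}.$$

The entries of $X_i,Y_i$ are bounded by 1. The uncertainty is $w=\Delta e$, with $\Delta$ in the closed unit ball of a real, complex or mixed block structure. The causal real controller $u=Ky$ has a prescribed block diagonal pattern, possibly a single block, and a right coprime factorization $K=UV^{-1}$. Define

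$$\Phi_{i,\Delta}:=X_i\operatorname{diag}(I,V)-Y_i\operatorname{diag}(\Delta,U),\qquad E:=\operatorname{diag}\left(I,\begin{bmatrix}V\\U\end{bmatrix}\right).$$

The controller robustly stabilizes all the plants exactly when every $\Phi_{i,\Delta}$ is invertible on $\overline{\mathbf D}$. In that case its margin is

$$\beta(K):=1\big/\max_{i,\Delta}\|E\Phi_{i,\Delta}^{-1}\|_\infty,\tag{3}$$

which does not depend on the factorization of $K$. Otherwise $\beta(K):=0$. Put $\beta^*:=\sup_K\beta(K)$. The $\mu/K_m$, multiple plant and decentralized feasibility problems of [8], with free order, ask whether $\beta^*>0$. Thus $-\beta$ plays the part of the largest eigenvalue in the BMI problem.

## 3. Preliminaries

Three classical facts are needed; see [7, Chapters II, IV and VI]. A positive measure $\nu$ on $\mathbf D$ has *Carleson norm* at most $a$ if every disc of radius $r$ centered on $\mathbf T$ has measure at most $ar$.

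**F1.** For such a measure, $\int|u|\,d\nu\le Ca\|u\|_{L^1(\mathbf T)}$ for all polynomials $u$.

**F2.** If $G\in L^\infty(\mathbf T)$ and $|\oint Gu\,dz|\le a\|u\|_{L^1(\mathbf T)}$ for all polynomials $u$, then some $F\in H^\infty$ has $|F-G|\le Ca$ almost everywhere on $\mathbf T$.

**F3.** If $g$ is scalar, analytic and bounded by 1 on $\mathbf D$, then $|g'(z)|^2(1-|z|)\,dA$ has Carleson norm at most $C$. Here $dA$ is area measure.

Write $T$ over a common denominator $\prod_j(1-a_jz)$, with $|a_j|<1$. Zero values of $a_j$ are included so that the number of factors is at least the degree of each numerator. Standard root bounds and root finding [15] give, in time $N^C$, integers $1\le n,b\le N^C$ and a set $A$ of rational points with the following properties:

- There are at most $n$ factors, and $A$ has at most $n$ points.
- $A$ contains 0, is closed under conjugation, and lies in $|a|\le1-2^{-b}$.
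- Every $a_j$ is within $2^{-b-1}$ of $A$.

Define

$$\rho(z):=\min_{a\in A}|1-az|,\qquad\Omega_\kappa:=\{z:|z|<1+\kappa\rho(z)\}\quad(0<\kappa<1).$$

The function $\rho$ is 1-Lipschitz and at most 1. On $\overline{\mathbf D}$ one has $\rho\ge\max\{2^{-b},1-|z|\}$ and $|1-a_jz|\ge\rho/2$. Treating each $a\in A$ separately gives

$$\operatorname{meas}\{t\in[0,2\pi]:\rho(e^{it})<\tau\}\le Cn\tau,\qquad\int_0^{2\pi}\frac{dt}{\rho(e^{it})}\le Cnb.\tag{4}$$

Also,

$$|z|\le1,\quad|\zeta-z|\le\kappa\rho(z)/2\quad\Longrightarrow\quad\zeta\in\Omega_\kappa.\tag{5}$$

The first lemma is a standard inequality of Bernstein type.

**LEMMA 1.** *On $\overline{\mathbf D}$, $|T'|\le Cn/\rho$.*

*Proof.* Fix $z$, and let $|\zeta-z|\le r:=\rho(z)/(8n)$. If $|\zeta|\le1$, then $|T(\zeta)|\le1$. Otherwise apply the maximum principle, outside $\mathbf D$, to $T$ divided by $\prod_j(\zeta-\bar a_j)/(1-a_j\zeta)$. This gives

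$$|T(\zeta)|^2\le\prod_j\left(1+\frac{(|\zeta|^2-1)(1-|a_j|^2)}{|1-a_j\zeta|^2}\right).$$

Here $|\zeta|^2-1\le3r$, $1-|a_j|^2\le2|1-a_jz|$ and $|1-a_j\zeta|\ge|1-a_jz|/2$. Each factor is therefore at most $1+6/n$. Cauchy's estimate completes the proof. ∎

**LEMMA 2.** *Let $0<\theta<1/2$ and $\kappa(\theta):=\theta/(8n(b+1)^2)$. There is a real analytic map $\varphi_\theta:\Omega_{\kappa(\theta)}\to\mathbf D$ such that, on $\overline{\mathbf D}$,*

$$|\varphi_\theta(z)-z|\le\theta\rho(z),\qquad|T(\varphi_\theta(z))-T(z)|\le Cn\theta.$$

*Proof.* Put $\lambda=b+1$, $\alpha=1-1/\lambda$ and $\kappa=\kappa(\theta)$. On $\Omega_\kappa$ one has $2^{-\lambda}\le\rho\le1$, so $\rho\le\rho^\alpha\le2\rho$. For $a\in A$ one also has $\operatorname{Re}(1-az)\ge-\kappa|1-az|$, so $|\arg(1-az)|\le\pi/2+2\kappa$. Hence every term of

$$S(z):=\sum_{a\in A}(1-az)^{-\alpha}$$

lies in the sector $|\arg w|\le\pi/2-1/\lambda$. In this sector $\operatorname{Re}w\ge|w|/(2\lambda)$. It follows that $1/(4\lambda\rho)\le|S|\le n/\rho$. The function $\psi:=\theta/(4\lambda S)$ lies in the same sector, and so

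$$|\psi|\le\theta\rho,\qquad\operatorname{Re}\psi\ge\kappa\rho.$$

Set $\varphi_\theta(z):=ze^{-\psi(z)}$. Then $|\varphi_\theta|<(1+\kappa\rho)e^{-\kappa\rho}\le1$ on $\Omega_\kappa$, and $|\varphi_\theta(z)-z|\le|\psi|$ on $\overline{\mathbf D}$. The last claim follows from Lemma 1, since $\rho\ge\rho(z)/2$ on the segment from $z$ to $\varphi_\theta(z)$. ∎

**LEMMA 3.** *Let $0<\kappa,\sigma<1/2$. In time $(N/(\kappa\sigma))^C$ one can compute rational nodes $\zeta_i\notin\overline{\mathbf D}$ and rational weights $\omega_i$ such that the functions*

$$H(z)=\sum_i\frac{c_i\omega_i}{\zeta_i-z}\tag{6}$$

*have the following properties. Every $g$ analytic and bounded by 2 on $\Omega_\kappa$ is within $\sigma$, on $\overline{\mathbf D}$, of some $H$ with all $|c_i|\le2$. If all $|c_i|\le3$, then $|H'|\le Cnb/(\kappa^2\rho)$ on $\overline{\mathbf D}$.*

*Proof.* Write $\rho_t=\rho(e^{it})$. By (5), Cauchy's formula for $g$ holds on the curve $\zeta(t)=(1+\kappa\rho_t/4)e^{it}$. Within distance $\kappa\rho_t/8$ of $\zeta(t)$, the $\zeta$-derivative of $g(\zeta)/(\zeta-z)$ is $O((\kappa\rho_t)^{-2})$, uniformly for $|z|\le1$.

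Divide the curve into arcs of length comparable to $\tau\kappa\rho_t$. By (4) there are $O(nb/(\tau\kappa))$ arcs. Take $\zeta_i$ within $\tau\kappa\rho_t$ of the $i$th arc. Take $\omega_i$ within $\tau^2\kappa\rho_t$ of the increment of $\zeta/(2\pi\sqrt{-1})$ along that arc. With $c_i=g(\zeta_i)$, each arc contributes an error $O(\tau^2)$. Thus $\tau=c\sigma\kappa/(nb)$ suffices.

Finally, $|\zeta_i-z|\ge c\kappa\max\{\rho_t,\rho(z)\}$, since $\rho$ is Lipschitz. Each term of $H'$ is therefore $O(\tau/(\kappa\rho(z)))$. ∎

## 4. Local Approximations

This section defines the finite objects over which the algorithm searches. Set

$$\sigma:=c_0\delta^2,\quad\theta:=\frac{\sigma}{nN},\quad\kappa:=\kappa(\theta),\quad\ell:=\left\lceil\log_2\frac{C_1nb}{\kappa^2}\right\rceil,$$

$$\eta:=\sigma/\ell,\qquad B:=\min\{\ell+1,\lceil C_2\sqrt{d\ell}/\sigma\rceil\}.$$

Here $c_0$ is a sufficiently small rational constant, and $C_1,C_2$ are sufficiently large constants. Note that $\ell=O(\log(N/\delta))$. Write $h_k:=2^{-k}$ and $z(t,y):=(1-y)e^{i\pi t}$.

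### 4.1. BANDS AND CELLS

A *band* of level $k\ge7$ is an interval $I\subset[0,1]$ with length in $[h_k,4h_k]$ and endpoints in $2^{-k-\ell}\mathbf Z$. Its level is part of its data, and $h_I:=h_k$. Fix a rational point $z_I\in\overline{\mathbf D}$ within $h_I$ of $z(\min I,0)$. Call $I$ a *leaf* if $\kappa\rho(z_I)\ge200h_I$.

A *dissection* is a tree obtained as follows. The root $[0,1]$ is divided into bands of level 7. Each band of level $k$ which is not a leaf is divided into one or more bands of level $k+1$. Every node has at most 128 children. The dividing points are not prescribed.

The *cell* of a band is

$$W_I:=\{z(t,y):t\in I,\ 16h_I\le y\le32h_I\},$$

except that $0\le y\le32h_I$ for a leaf. The root has the cell $\{|z|\le3/4,\ \operatorname{Im}z\ge0\}$, and is assigned $h_I=h_7$. The cells of a dissection tile the upper half disc. The leaf criterion, applied to $I$ and to its parent, gives

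$$h_I\le\rho\le Ch_I/\kappa\ \text{ on every cell},\qquad\kappa\rho\ge100h_I\ \text{ on every leaf cell}.\tag{7}$$

There are $O(b+\log(1/\kappa))$ levels. By (4) and (7), each level of a dissection has $O(n/\kappa)$ bands. Hence

$$\text{every dissection has at most }2^\ell\text{ nodes}.\tag{8}$$

Because the endpoints lie on grids, the same estimate shows that at most $2^{C\ell}$ different bands occur in all dissections together.

A dividing point $x$ between two siblings of level $k$ defines a *cut* of level $k$, namely the segment $\{z(x,y):0\le y\le32h_k\}$. Its *stages* are the parts $16h_j<y\le32h_j$, for $j\ge k$. Its *tail* is the part $y<h_k/\ell$. Every radial side of a cell lies on a cut or on the real axis.

### 4.2. LABELS, PROFILES AND PLANS

Enclose each cell and each stage in a disc with rational center. For the root use $|z|\le3/4$. For the other cells use radius $11h_I$, or $18h_I$ for a leaf, and a center within $h_I/2$ of the midpoint in the coordinates $(t,y)$. For stage $j$ do the same with radius $11h_j$. In every case the concentric disc of $4/3$ times the radius lies in $\Omega_\kappa$. For leaves this follows from (5) and (7).

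For such a disc, with center $z_0$ and radius $r$, let $\mathcal P$ consist of the polynomials

$$p(z)=\sum_{j=0}^qv_j\left(\frac{z-z_0}{r}\right)^j,\qquad v_j\in\eta^2(\mathbf Z+i\mathbf Z)^d,\qquad\sum_j(j+1)|v_j|\le16,$$

where $q=\lceil C\log(1/\eta)\rceil$. Then $|p'|\le16/r$ on the disc, and

$$|\mathcal P|\le P:=\exp\big(Cd\log^2(1/\eta)\big).\tag{9}$$

If $g$ is analytic and $|g|\le1$ on $\Omega_\kappa$, its Taylor coefficients in this normalization are bounded by $(3/4)^j$. Truncating, and rounding toward zero, shows that

$$\text{some }p\in\mathcal P\text{ is within }\eta/4\text{ of }g\text{ on the disc}.\tag{10}$$

A *label* of a cell is a member $p_I$ of its class $\mathcal P$. A *profile* of a cut of level $k$ groups the stages into at most $B$ blocks of consecutive stages. The last block consists of all stages $j\ge k+\ell$, together with the point $y=0$. A block consisting of one stage carries a polynomial from the class of that stage. Every other block carries a constant from $\mathcal P$. A profile is thus a function on the cut, and a cut has at most $(\ell P)^{CB}$ profiles.

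A *plan* is a dissection with a label on every cell and a profile on every cut. Consider the following conditions on each cell.

**C1.** $|p_I|\le1+\sigma$ on $W_I$, and $|\operatorname{Im}p_I|\le\eta$ on $W_I\cap\mathbf R$.

**C2.** On a side of $W_I$ which lies on a cut, $p_I$ differs from the profile by at most $\sigma$ on the tail of the cut, and by at most $\eta$ elsewhere.

**C3.** For each child $I'$, $|p_I-p_{I'}|\le\eta$ on the arc $W_I\cap W_{I'}$.

By the derivative bounds, each condition has a sampling test, of cost $(Nd/\delta)^C$, which accepts if the condition holds and rejects if it fails with $\sigma,\eta$ doubled. Fix such tests. A plan is *accepted* if it passes all of them.

Finally, fix in each $W_I\cap\mathbf D$ a set $Z_I$ of $(N/\delta)^C$ rational points which comes within $\sigma h_I/(nN)$ of every point of $W_I$. The *cost* of a label which passes the test for C1 is

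$$\max_{z\in Z_I}\max\big\{\hat\Gamma(z,p_I(z)),\ \hat\Gamma(\bar z,\overline{p_I(z)})\big\}.$$

The cost of an accepted plan is the largest cost of its labels.

## 5. Global Optimization over All Orders

### 5.1. UPPER AND LOWER BOUNDS

It is now shown that the least cost of an accepted plan is within $2\epsilon$ of $J^*$. The lower bound uses the freedom in placing the cuts.

**PROPOSITION 4.** *Under Assumption 1, for every $f\in\mathcal S_d$ there is an accepted plan of cost at most $J(f)+2\epsilon$.*

*Proof.* Let $g=f\circ\varphi_\theta$, which is real, analytic and bounded by 1 on $\Omega_\kappa$. For any dissection, choose the labels by (10). Then C1 and C3 hold. For $z\in Z_I$, Lemma 2 and Assumption 1 give

$$\Gamma(z,p_I(z))\le\Gamma\big(\varphi_\theta(z),f(\varphi_\theta(z))\big)+\epsilon\le J(f)+\epsilon,$$

and likewise at $\bar z$. This proves the cost bound. It remains to choose cuts and profiles satisfying C2.

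Proceed down the tree. Suppose a node is to be divided into bands of level $k$, and put $h=h_k$. Its length is at least $2h$, so it can be divided into equal parts of length in $[3h/2,3h]$. Each dividing point may then be moved by up to $h/5$ without violating the length requirements.

Consider a window of length $h/10$ centered at one such point. Applying F3 to each component of $g$ shows that

$$\int_0^{32h}|g'(z(t,y))|^2\,y\,dy\le Cd\tag{11}$$

for all $t$ outside one third of the window. By (4), $\rho(z(t,0))\ge ch/n$ for all $t$ outside another third. Choose $t$ with both properties, and place the cut at the nearest point $x$ of $2^{-k-\ell}\mathbf Z$.

Along the radius at $t$,

$$\rho(z(t,y))\ge\max\{y,\rho(z(t,0))-y\}\ge ch/n.$$

Since $|x-t|\le2^{-\ell}h$, a bound of the same form holds between the radii at $t$ and $x$. There $|g'|\le Cn/(\kappa h)$, by (5). By the choice of $\ell$, it follows that

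$$|g(z(x,y))-g(z(t,y))|\le\sigma/20\qquad(0\le y\le32h),\tag{12}$$

and that $g$ varies by at most $\sigma/20$ on the last block of the cut.

For $k\le j<k+\ell$, let $V_j=\int_{16h_j}^{32h_j}|g'(z(t,y))|\,dy$. By (11) and the Cauchy–Schwarz inequality,

$$\sum_jV_j\le C\sqrt{d\ell}.$$

Make each of the first $\lceil\log_2\ell\rceil+6$ stages a block. These stages contain everything outside the tail. Also make each stage with $V_j>\sigma/10$ a block. On these blocks use the polynomials given by (10).

Split each remaining run of stages greedily into blocks with $\sum V_j\le\sigma/5$. Every such block, except the last of its run, has $\sum V_j>\sigma/10$. The total number of blocks is therefore $O(\log\ell+\sqrt{d\ell}/\sigma)$. It is also at most $\ell+1$, and hence at most $B$.

By (12), $g$ varies by at most $3\sigma/10$ on each greedy block. On these blocks and on the last block, $g$ is thus within $\sigma/2$ of a constant from $\mathcal P$. Since the labels are within $\eta/4$ of $g$, C2 holds. ∎

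For the upper bound, fix an accepted plan. Define $G:=p_I$ on $W_I$, and extend $G$ to the reflected cells by $G(\bar z)=\overline{G(z)}$. On an edge between cells, statements about $G$ refer to either of its values. Put $\sigma':=\sigma\lceil\log_2(1/\sigma)\rceil$.

**LEMMA 5.** *There is a bounded analytic $F_0:\mathbf D\to\mathbf C^d$ with $|F_0-G|\le C\sigma'$ throughout $\mathbf D$.*

*Proof.* Let $\nu$ be arc length on the edges between cells, weighted by the modulus of the jump of $G$. The jump is at most $4\sigma$ on tails and at most $4\eta$ elsewhere. The first claim is that

$$\nu(\mathcal O)\le C\sigma r\quad\text{for every disc }\mathcal O\text{ of radius }r.\tag{13}$$

Only $O(1)$ cells with $h_I\ge r$ meet $\mathcal O$, because each occupies area at least $cr^2$ in the concentric disc of radius $2r$. Their edges, and those of the root, have length $O(r)$ in $\mathcal O$.

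Next consider the bands with $h_I<r$ whose sectors $\{z(t,y):t\in I,\ 0\le y\le32h_I\}$ meet $\mathcal O$. At any one level they have disjoint interiors and lie in a set of angles of length $O(r)$. The first $\ell$ such levels therefore contribute $O(\ell r)$ to $\sum h_I$. At later levels $h_I\le2^{-\ell}r$, so by (8) these levels contribute $O(r)$. Thus

$$\sum h_I\le C\ell r.\tag{14}$$

The same holds for the reflected bands. All edges together have length $O(\ell r)$ in $\mathcal O$. Since $\eta=\sigma/\ell$, the edges outside tails satisfy (13).

Cuts with $h_k\ge r$ are at angular distance at least $r$ from one another, so their total length in $\mathcal O$ is $O(r)$. The tail of any other cut has length $h_k/\ell$. Charging it to an adjacent band of level $k$ and using (14) shows that these tails also have total length $O(r)$ in $\mathcal O$. This proves (13).

For a polynomial $u$, Cauchy's theorem on each cell, followed by F1, gives

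$$\left|\oint_{\mathbf T}Gu\,dz\right|\le\int|u|\,d\nu\le C\sigma\|u\|_{L^1(\mathbf T)}.$$

By F2, applied to each component, some bounded analytic $F_0$ is within $C\sigma$ of $G$ almost everywhere on $\mathbf T$. In particular $|F_0|\le2$.

Now let $w\in\mathbf D$ and $y=1-|w|$. Suppose first that $w$ is at distance at least $\sigma y$ from all edges. The function

$$u_w(z):=\frac{1-|w|^2}{(z-w)(1-\bar wz)}$$

has residue 1 at $w$, and $u_w\,dz/(2\pi i)$ is the Poisson measure of $w$ on $\mathbf T$. The residue theorem on each cell gives

$$|F_0(w)-G(w)|\le C\sigma+\int|u_w|\,d\nu .$$

On $\overline{\mathbf D}$ one has $|u_w(z)|\le\min\{2/|z-w|,\ 2y/|z-w|^2\}$. Apply (13) on dyadic annuli about $w$. Each annulus with radius between $\sigma y$ and $y$ contributes $O(\sigma)$, and the larger annuli contribute a geometric series with sum $O(\sigma)$. The total is $O(\sigma')$.

An arbitrary $w$ is within $C\sigma y$ of a point of the same cell to which the preceding case applies. Between these two points $|F_0'|\le C/y$ and $|G'|\le C/h_I\le C/y$. The estimate therefore holds at $w$ as well. ∎

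**PROPOSITION 6.** *Under Assumption 1, from an accepted plan of cost $\gamma$ one can compute, in time $(Nd/\delta)^C$, a stable rational $F\in\mathcal S_d$ with $J(F)\le\gamma+2\epsilon$. It has rational coefficients and can be written over a common denominator with all degrees at most $(N/\delta)^C$.*

*Proof.* Apply Lemma 2 again, with $\theta_2=\sigma\kappa$ and $\kappa_2=\kappa(\theta_2)$. For $z\in\mathbf T$, the segment from $z$ to $\varphi_{\theta_2}(z)$ has length at most $\sigma\kappa\rho(z)$. By (7), every cell meeting it has $h_I\ge c\kappa\rho(z)$. These cells are therefore leaves, and the segment meets at most one edge. Hence $G$ changes by $O(\sigma)$ along the segment.

By Lemma 5, $F_0\circ\varphi_{\theta_2}$ is within $C\sigma'$ of $G$ on $\mathbf T$. It is analytic and bounded by 2 on $\Omega_{\kappa_2}$. By Lemma 3, some $H$ of the form (6), built for $\kappa_2$ and with $|c_i|\le2$, satisfies $|H-G|\le C_3\sigma'$ on $\mathbf T$, where $C_3$ is an absolute integer.

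Such a function can be found, up to a constant factor in the error, by linear programming. Require the real and imaginary parts of the $c_i$ to lie in $[-2,2]$. Require those of $H-G$ to lie in $[-C_3\sigma',C_3\sigma']$ at rational points of $\mathbf T$, spaced at most $c\sigma\kappa_2^2h_I/(nb)$ apart on each leaf and its reflection. This program is feasible and has polynomial size.

By (7) and the derivative bound in Lemma 3, any solution satisfies $|H-G|\le C\sigma'$ on all of $\mathbf T$. The maximum principle for $H-F_0$ and Lemma 5 give the same estimate on $\mathbf D$.

By the symmetry of $G$, the real function $\big(H(z)+\overline{H(\bar z)}\big)/2$ satisfies the estimate too. Dividing it by $1+C\sigma'$ gives $F\in\mathcal S_d$ with $|F-G|\le C\sigma'$.

Finally, every $z\in\mathbf D$ has a nearby point $z'$, in some $Z_I$ or its reflection, with

$$|T(z)-T(z')|\le C\sigma/N,\qquad|F(z)-G(z')|\le C\sigma'.$$

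This follows from Lemma 1 and (7). Since $C\sigma'\le\delta$ when $c_0$ is small, Assumption 1 gives $\Gamma(z,F(z))\le\gamma+2\epsilon$. ∎

### 5.2. A DYNAMIC PROGRAMMING ALGORITHM

A *state* consists of a node $I$, a label $p_I$ and, for each endpoint of $I$ other than 0 and 1, the level and profile of the cut through that endpoint.

**ALGORITHM 1. Global Free-Order Synthesis.**

Compute $A$ and the parameters of Section 4. List the bands which can occur in a dissection.

For each state, proceeding from the deepest level to the root, {

- R1. If the test for C1 or C2 rejects, assign the value $\infty$.
- R2. Otherwise, if $I$ is a leaf, assign the cost of $p_I$.
- R3. Otherwise, enumerate the divisions of $I$ into children, the profiles of the new cuts, and the child labels which pass the test for C3. The two outer profiles are inherited. For each choice, take the maximum of the cost of $p_I$ and the values of the child states. Assign the least result, or $\infty$ if there is no choice.

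}

Let $\gamma$ be the least value of a root state. Trace back a plan attaining it, and compute $F$ by Proposition 6.

A *step* will mean a bit operation, a call to the subroutine on an argument of length $(Nd/\delta)^C$, or a comparison of two of its answers.

**THEOREM 7.** *Under Assumption 1, Algorithm 1 returns a number $\gamma$ and a stable rational $F\in\mathcal S_d$, with entries of degree at most $(N/\delta)^C$, such that*

$$\gamma-2\epsilon\le J^*\le J(F)\le\gamma+2\epsilon.$$

*The number of steps is at most*

$$\exp(Cd^6\delta^{-10})\,N^C.\tag{15}$$

*It is also at most $\exp(Cd\log^3(N/\delta))$.*

*Proof.* Each test involves a cell and the profiles on its sides, or a cell and one child. Once the child states are fixed, the subtrees can therefore be chosen independently. By induction, the value of a state is the least cost of an accepted completion below it. Hence $\gamma$ is the least cost of an accepted plan, and the inequalities follow from Propositions 4 and 6.

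The number of states is at most $2^{C\ell}(\ell P)^{CB}$. The number of choices in R3 has a bound of the same form, since there are at most 128 children. By (9), the total work is at most

$$(Nd/\delta)^C\exp\big(CBd\log^2(\ell/\sigma)\big).$$

The bound $B\le\ell+1$ gives the last claim. The bound $B\le C\sqrt{d\ell}/\sigma$, together with $\log^2x\le Cx^{1/4}$ for $x\ge1$ and Young's inequality, gives

$$Bd\log^2(\ell/\sigma)\le Cd^{3/2}\sigma^{-5/4}\ell^{3/4}\le\ell+Cd^6\sigma^{-5}.$$

Since $\ell=O(\log(N/\delta))$ and $\sigma=c_0\delta^2$, this proves (15). ∎

## 6. Discussion

### 6.1. REMARKS ON ALGORITHM 1

Two devices produce the absolute exponent in (15). First, the tolerance on the tails is $\sigma$, which does not depend on $N$. Second, the algorithm searches over the positions of the cuts. A prescribed cut may carry fresh information at each of its $\ell$ stages, whereas a well placed cut needs only $O(\sqrt{d\ell}/\sigma)$ blocks.

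The result has several limits. The tolerance is additive, and exact feasibility is not decided. The controller order is bounded but cannot be prescribed. The factor depending on $d$ and $\delta$ is far too large for direct use. The bound on $f$ is also a real restriction: without such a bound, solvability of a $\mu$-synthesis problem can depend discontinuously on the data [20, Example 2.8].

### 6.2. OTHER GLOBAL APPROACHES

General BMI feasibility is NP-hard [17], and so is static output feedback stabilization [2, 12]. Those results concern problems whose number of scalar unknowns grows, and they do not conflict with Theorem 7.

Yamada and Hara [19] gave a global algorithm for *constant* diagonal scalings, where a fixed number of blocks leaves a fixed number of nonconvex variables. With frequency dependent scalings, even two blocks leave an unknown function. Rantzer and Megretski [16] showed that synthesis is convex for rank one uncertainty. For spectral interpolation, the criteria of [1, 4] reduce solvability to nonconvex searches whose dimension grows with the number of interpolation points. Young's survey [20] describes these results and notes the absence of a convergence theorem for any $\mu$-synthesis algorithm. The form of (1) follows Helton's formulation of $\mathcal H^\infty$ design, for which local methods are developed in [10]. No published algorithm with a guarantee of the form (15) appears to be available for these problems.

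Several ingredients of the proof are borrowed. Dynamic programming over a dissection with cheap cuts comes from the approximation schemes of Arora [3] and Mitchell [13]. Separators of logarithmic size in hyperbolic geometry were used algorithmically by Kisfaludi-Bak [11]. Local expansions on a hierarchy of cells are standard in the fast multipole method [9]. The duality argument in Lemma 5 is the classical one from the corona theorem, and Proposition 4 is related to the $\varepsilon$-approximability of bounded harmonic functions; see [7, Chapter VIII] for both.

## 7. Two Robust Control Applications

The problems of Section 2 are now treated. All data have rational coefficients and total length $N$, and $1/\epsilon$ is an integer, at least 2.

**COROLLARY 8.** *Consider problem (2), with the bound $R$ on the data and on the $d$ entries of $Q$. One can compute a rational $Q$ within $\epsilon$ of the infimum over all orders, and a lower bound certifying this, in time*

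*(a) $\chi(d,m,R,\epsilon)N^C$ for $\mu$ with any complex block structure;*

*(b) $\chi(d,n_b,R,\epsilon)N^C$ for $\bar\mu$ with $n_b$ full blocks of arbitrary sizes.*

*Here $\chi$ denotes a computable function, and $C$ is an absolute constant.*

*Proof.* Let $T$ list the entries of the $T_i/R$, and let $v$ list those of $Q/R$. Take $\Gamma$ to be $\mu(M)$ or $\bar\mu(M)$.

The supremum of $\mu(M(z))$ over $\overline{\mathbf D}$ is attained on $\mathbf T$ [5]. The same is true of $\bar\mu$. To see this, choose nearly optimal piecewise constant scalings on $\mathbf T$, extend them to outer functions with those moduli, and apply the maximum principle to $DMD^{-1}$. Thus $J$ is the objective in (2).

For $|v|\le2$ one has $\|M\|\le R_1:=3dR^3$. The perturbations in Assumption 1 give $\|M-M'\|\le2R_1\delta$.

(a) The value $\mu(M)$ is the largest spectral radius of $UM$ over structured unitary $U$ [14]. By Elsner's inequality [6], the spectral radii of $m\times m$ matrices $X,Y$ differ by at most $(\|X\|+\|Y\|)^{1-1/m}\|X-Y\|^{1/m}$. Hence $|\mu(M)-\mu(M')|\le2R_1\delta^{1/m}$. A suitable $\delta$ therefore depends only on $d,m,R,\epsilon$. A grid over $U$ provides the subroutine.

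(b) Fix $\Theta>1$, and order the scalings decreasingly. Suppose two consecutive scalings have ratio greater than $\Theta$. Partition $DMD^{-1}=[L_{ij}]_{i,j=1}^2$ at that place, and multiply the larger scalings by the $\tau<1$ which reduces the ratio to $\Theta$. The off-diagonal blocks become $\tau L_{12}$ and $L_{21}/\tau$, and $\|L_{21}/\tau\|\le R_1/\Theta$.

Multiplying both off-diagonal blocks by $\tau$ would not increase the norm, since the result is a convex combination of two unitarily similar matrices. The actual change therefore increases the norm by at most $R_1/\Theta$. Repeating the step shows that scalings with condition number at most $\Theta^{n_b-1}$ attain $\bar\mu$ to within $n_bR_1/\Theta$. Consequently,

$$|\bar\mu(M)-\bar\mu(M')|\le n_bR_1/\Theta+2R_1\Theta^{n_b-1}\delta.$$

Choose $\Theta$, and then $\delta$, in terms of $d,n_b,R,\epsilon$. A grid over these scalings provides the subroutine.

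In both cases, apply Theorem 7 with $\epsilon/4$. ∎

The bound on $Q$ need not be an extra design constraint. Suppose a full diagonal block of $M$, such as the performance block, is $\tilde T_1+\tilde T_2Q\tilde T_3$ with $\tilde T_2$ inner and $\tilde T_3$ co-inner. Its norm is at most $\mu(M)$, so $\|Q\|\le\mu(M)+\|\tilde T_1\|$ on $\mathbf T$. Every $Q$ which performs at least as well as $Q=0$ then has $\|Q\|_\infty\le2\|T_1\|_\infty$.

**COROLLARY 9.** *Consider the margin (3), with any number of plants, signal dimensions at most $m$, any real, complex or mixed uncertainty structure, and any block diagonal controller pattern. In time $\exp((m/\epsilon)^C)N^C$ one can either certify that $\beta^*\le\epsilon$, or compute a robustly stabilizing controller $K$ of order at most $(Nm/\epsilon)^C$ with $\beta(K)\ge\beta^*-\epsilon$.*

*Proof.* Let $T$ list the entries of all $X_i,Y_i$. Let $v$ list the entries of $U,V$ allowed by the pattern, so $d\le2m^2$. With $s_{\min}$ denoting the least singular value, set

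$$\Gamma(z,v):=-\frac{\min_{i,\Delta}s_{\min}(\Phi_{i,\Delta})}{\max\{1,\|E\|\}}.$$

Assumption 1 holds with tolerance $\epsilon'=\epsilon/5$ and $\delta$ of order $\epsilon/m^3$. A grid over $\Delta$ provides the subroutine.

Given a robustly stabilizing $K$, choose a normalized coprime factorization of each of its blocks [18]. Then $E$ is isometric on $\mathbf T$ and contractive on $\mathbf D$. The maximum principle for $\Phi_{i,\Delta}^{-1}$ gives $\Gamma\le-\beta(K)$ throughout $\mathbf D$. Also $J^*\le0$. Hence $\beta^*\le-J^*\le-\gamma+2\epsilon'$. If $\gamma\ge-3\epsilon'$, this certifies $\beta^*\le\epsilon$.

Otherwise read $U,V$ from the output $F$. Add $\tau I$ to $V$, with $0\le\tau\le\delta$, so that $V$ is invertible at $z=0$, or at $z=-1$ in continuous time. One of any $m+1$ values of $\tau$ will do. Then $K=UV^{-1}$ is causal, and $\Gamma\le\gamma+3\epsilon'<0$ on $\overline{\mathbf D}$. Every $\Phi_{i,\Delta}$ is invertible there, so $U,V$ are coprime, and

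$$\beta(K)\ge-\gamma-3\epsilon'\ge\beta^*-\epsilon.\qquad∎$$

## 8. Summary and Conclusion

The BMI approach to robust synthesis searches a space whose dimension grows with the orders of the plant, controller and multiplier. It has been shown that this growth need not lead to exponential running time. With the accuracy, the gain bound and the number of channels fixed, a controller within $\epsilon$ of the global optimum over all orders can be computed in polynomial time, together with a matching lower bound. The exponent of the polynomial is absolute. The result applies to bounded complex $\mu$-synthesis, to its $D$-scaled version with full blocks, and to margin maximization with real uncertainty, several plants or decentralized control. It remains open how far the dependence on the accuracy can be reduced.
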